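\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Landscape analysis for deep neural networks:\\ universality of local minima for affine target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the true loss of deep ReLU and leaky ReLU networks with scalar input and an affine target function.
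The realization of any local minimum satisfies two normal equations coming from the output layer, and these equations define a sphere in $L^2$.
We prove that, with seven or more hidden layers, the realizations of non-global local minima are dense in this sphere.
This holds for every leak parameter, without dead neurons, and with all layers arbitrarily wide.
In particular, the loss values at local minima are dense between zero and the loss of the best constant, and each of these values is reached by gradient flow from an open set of initializations.
The density statement also holds for generic continuous targets. Among non-constant continuously differentiable targets, it characterizes the affine ones.
\end{abstract}

\section{Introduction}

A basic question about the training of neural networks is which functions can be realized by local minima of the loss.
The hope behind much of landscape analysis is that local minimality is a strong constraint, so that local minima are either good or have an identifiable defect.
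This is true for linear networks of any depth, whose local minima are all global; see \cite{Kaw,LuKaw}.

For nonlinear networks, Cheridito, Jentzen, and Rossmannek \cite{CJR} gave a complete answer for one hidden layer, an affine target function, and the true loss on an interval.
With ReLU activation, every non-global local minimum consists of dead neurons and has a constant realization.
With leaky ReLU activation and a small leak parameter, there are no non-global local minima.
This classification was used to analyze gradient descent in \cite{CJR2} and was extended to the cubic activation in \cite{IMS}.

Non-global local minima are known in many other situations.
A network whose neurons all operate on affine pieces of the activation behaves locally like a linear model, and this produces non-global local minima for every non-affine target; see \cite{YSJ,HWT,DLS} for the empirical loss and \cite{CK} for a general result that includes the true loss.
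Liu \cite{Liu} constructs local minima of the empirical loss of deep networks by fitting separate groups of data points, again for data that are not affine.
These constructions give nothing beyond constant realizations when the target is affine.
For shallow networks, rich families of local minima of the true loss have been found for particular teachers or specially designed targets in \cite{SS,IJKR,ZBGL,HPWL}.
Arbitrary patterns are known to occur in low-dimensional slices of deep loss surfaces \cite{COPJ}, but a minimum of a slice need not be a local minimum of the loss.

In this paper, we determine the closure of the set of realizations of local minima of deep networks for the loss considered in \cite{CJR}.
If a local minimum realizes $f$, then the residual is orthogonal to $1$ and to $f$, because the output can be shifted and rescaled.
We show that, from seven hidden layers on, every function with these two properties is an $L^2$-limit of realizations of non-global local minima.
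Thus, local minima have a universal approximation property of their own, even though the target can be represented by a single neuron per layer.
The local minima we construct have no dead neurons and exist for every leak parameter.
So, the explanation of bad local minima by dead neurons does not survive depth, and neither does the remedy of using leaky ReLU.

The proof builds a network that checks its own parameters.
On a short part of the input interval, many kinks cancel, and these cancellations encode linear equations that determine the realization on the rest of the interval.
A violation of the equations raises the loss to first order.
Several ingredients have precedents.
Transmitting affine maps through neurons with positive pre-activation is the device of \cite{YSJ,HWT,CK}.
Encoding equations by incidences goes back to von Staudt and Mn\"ev \cite{Mnev} and was used for ReLU networks in \cite{BHJMW}, where the equations are stored in the training data. Here, the data are fixed and the equations have to be stored in the network.
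The role of non-differentiable local minima was emphasized in \cite{LvB}, and our use of a kink is an instance of exact penalization \cite{HM}.

The article proceeds as follows.
The main result is Theorem~\ref{main} in Section~\ref{sec_statement}, and Section~\ref{sec_ingredients} outlines its proof.
Section~\ref{sec_rigid} constructs the self-checking network, Section~\ref{sec_head} turns it into a local minimum, and Sections~\ref{sec_id} and~\ref{sec_completion} finish the proof.
Section~\ref{sec_general} treats non-affine targets, and Section~\ref{sec_flow} treats gradient flow.

\section{Classification for affine target functions}

\subsection{Notation and formal problem description}

Let $T_0<T_1$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2([T_0,T_1])$.
On $\R^k$, we write $|\cdot|$ for the $\ell^1$-norm, $e_j$ for the unit vectors, and $\one=(1,\dots,1)$.
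The space of affine functions $\R^m\to\R$ is $\Aff(\R^m)$, and $d\mu$ is the linear part of $\mu\in\Aff(\R^m)$.
For $\gamma\in[0,1)$, let $\sigma_\gamma(x)=\max\{x,\gamma x\}$, acting on vectors componentwise, and let $\sigma=\sigma_0$ be the ReLU function.

An architecture with $D$ hidden layers is a tuple $N=(N_1,\dots,N_D)\in\N^D$.
A network $\phi$ of this architecture consists of affine maps $A_i\colon\R^{N_{i-1}}\to\R^{N_i}$, $1\le i\le D+1$, where $N_0=N_{D+1}=1$.
Its realization and its loss for a target $g\in C([T_0,T_1])$ are
\[
f_\phi=A_{D+1}\circ\sigma_\gamma\circ A_D\circ\dots\circ\sigma_\gamma\circ A_1,
\qquad
\Loss_{N,\gamma}(\phi)=\|f_\phi-g\|^2 .
\]
As in \cite{CJR}, local minima need not be strict.
A hidden neuron is \emph{dead} if its pre-activation is non-positive on all of $[T_0,T_1]$.

For $(c,v)$ near $(0,1)$, the function $c+vf_\phi$ is realized by a network near $\phi$.
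Hence, the realization of every local minimum lies in the closed set
\[
S_g=\big\{f\in L^2([T_0,T_1]) \colon \langle f-g,1\rangle=0=\langle f-g,f\rangle\big\}.
\]
Let $\bar g$ be the mean of $g$. Inside the hyperplane of functions with mean $\bar g$, the set $S_g$ is the sphere with antipodal points $g$ and $\bar g$.

\subsection{Classification of the local minima of the loss function}
\label{sec_statement}

\begin{theorem}
\label{main}
Let $g$ be affine and non-constant, and let $f\in S_g$, $\eps>0$, $k\in\N$.
Then there exist a non-affine function $f_*$ with $\|f_*-f\|<\eps$ and integers $N_1,\dots,N_7\ge k$ such that the following hold:
\begin{enumerate}[\rm (I)]
\item For all $\gamma\in[0,1)$, $D\ge7$, and $N_8,\dots,N_D\in\N$, the loss $\Loss_{(N_1,\dots,N_D),\gamma}$ has a non-global local minimum that realizes $f_*$ on $[T_0,T_1]$ and has no dead neurons.
\item For $\gamma=0$, every architecture with $D\ge7$ whose first seven widths are at least $N_1,\dots,N_7$ has a non-global local minimum that realizes $f_*$ on $[T_0,T_1]$.
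\end{enumerate}
In particular, for all $\gamma\in[0,1)$ and $D\ge7$, the $L^2$-closure of the set of realizations of non-global local minima with $D$ hidden layers is exactly $S_g$.
\end{theorem}

For one hidden ReLU layer, all non-global local minima have the same loss \cite{CJR}.
Since $\|f-g\|$ takes all values between $0$ and $\|\bar g-g\|$ on $S_g$, Theorem~\ref{main} gives the following contrast.

\begin{corollary}
\label{values}
Let $g$ be affine with slope $\alpha\neq0$, and let $\gamma\in[0,1)$, $D\ge7$.
The loss values at non-global local minima with $D$ hidden layers and without dead neurons are dense in $[0,\frac1{12}\alpha^2(T_1-T_0)^3]$.
\end{corollary}

\begin{remark}
The widths in {\rm(I)} are arbitrarily large but are produced by the construction.
The passage to all larger widths in {\rm(II)} uses dead neurons.
We do not know the smallest depth for which the theorem holds.
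\end{remark}

\subsection{Ingredients for the proof of the classification}
\label{sec_ingredients}

Until Section~\ref{sec_completion}, we assume $[T_0,T_1]=[0,1]$ and $k\ge2$.
We first remove the dependence on $\gamma$.

A \emph{block} from $\R^m$ to $\R^{m'}$ consists of an affine map $A$ and finitely many \emph{units} $(o_j,l_j)\in\R^{m'}\times\Aff(\R^m)$. It computes
\[
y\mapsto A(y)+\textstyle\sum_j o_j\,\sigma(l_j(y)).
\]
A \emph{chain} is a sequence of four blocks $\R\to\R^{m_1}\to\R^{m_2}\to\R^{m_3}\to\R$, and its realization is their composition.
A unit is \emph{alive} if $l_j$ is positive at some input it receives as $x$ ranges over $[0,1]$.
A perturbation of a block may change $A$ and all $(o_j,l_j)$ but not the number of units. Perturbed objects carry a tilde.

\begin{definition}
A $k$-trap for $g$ is the realization of a chain such that all units are alive, no sufficiently small perturbation of the chain has a smaller loss, and $\min\{n_1+1,m_1,m_2,m_3\}\ge k$. Here, $n_i$ is the number of units of the $i^{th}$ block.
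\end{definition}

\begin{lemma}
\label{chain}
If $f_*$ is a $k$-trap for $g\in C([0,1])$, then {\rm(I)} and {\rm(II)} of Theorem~\ref{main} hold, apart from the word `non-global', with
$(N_1,\dots,N_7)=(n_1+1,\,m_1,\,n_2+m_1,\,m_2,\,n_3+m_2,\,m_3,\,n_4+m_3)$.
\end{lemma}

\begin{proof}
Let $C$ be larger than the absolute value of every coordinate of every input and output of a block for $x\in[0,1]$.
Represent a block with input $y$ by a hidden layer with pre-activations $l_j(y)$ and $y_i+C$.
Since $\sigma_\gamma(z)=\gamma z+(1-\gamma)\sigma(z)$, the output of the block is an affine function of the output of this layer.
Between consecutive blocks, insert a layer whose pre-activation is the output of the earlier block plus $C\one$.
If $D>7$, give all further neurons the pre-activation $f_*+C$.
This defines a network without dead neurons that realizes $f_*$.

In any nearby network, the neurons shifted by $C$ still have positive pre-activations, so their activation acts as the identity.
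Thus, on $[0,1]$, the nearby network has the same realization as a nearby chain. This gives (I).
For (II), add neurons with zero weights and bias $-1$. Their output remains zero under small perturbations if $\gamma=0$.
\end{proof}

Our chain will be $\psi\circ G\circ B\circ\pi$.
The first three blocks compute a prescribed curve $F\colon[0,1]\to\R^k$ that vanishes on a short interval $[0,p_0]$.
The last block $\psi$ has a conical local minimum at the origin, and $\psi(0)>g$ on $[0,p_0]$.
Therefore, making $F$ non-constant on $[0,p_0]$ raises the loss to first order.
We arrange that this cost exceeds the benefit of any change of $F$ on $[p_0,1]$, except for affine changes of its argument and its value.
What remains is a minimization over these affine changes and the parameters of $\psi$, in which we are free to design the curve.

\subsection{Rigid representations of piecewise affine curves}
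\label{sec_rigid}

We call $\Phi\colon\R\to\R^k$ \emph{rational} if it is continuous and consists of finitely many affine pieces with rational coefficients.

\begin{proposition}
\label{rigid}
Let $t\in\Aff(\R)$ have positive slope, let $p_0\in(0,1)$ and $\eta>0$, and let $\Phi\colon\R\to\R^k$ be rational with $\Phi=0$ on $(-\infty,t(p_0)]$.
Then there exist $m>k$ and blocks $\pi\colon\R\to\R^m$, $B\colon\R^m\to\R^{k+1}$, $G\colon\R^{k+1}\to\R^k$ such that the following hold:
\begin{enumerate}[\rm (i)]
\item We have $G\circ B\circ\pi=\Phi\circ t$ on $[0,1]$, all units are alive, and $\pi$ has at least $k$ units.
\item For every sufficiently small perturbation $\tilde F=\tilde G\circ\tilde B\circ\tilde\pi$ and every sufficiently small $\tau\in\R^k$, there are affine maps $\Omega\colon\R^k\to\R^k$ and $\tilde t\colon\R\to\R$ with
\begin{equation}
\label{eq_rigid}
\sup_{[p_0,1]}\big|\tilde F-\Omega\circ\Phi\circ\tilde t\,\big|\le\eta\int_0^{p_0}|\tilde F(x)-\tau|\,dx .
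\end{equation}
Moreover, $(\Omega,\tilde t)\to(\id,t)$ as the perturbation and $\tau$ tend to zero.
\end{enumerate}
\end{proposition}

We first describe the three blocks. Only $G$ will depend on $\eta$.

\paragraph{An auxiliary curve.}
Write points of $\R^{k+1}$ as $z=(y,s)$ with $y\in\R^k$, and set
\[
\Gamma(s)=\big((\sigma(s-k-1)+\sigma(s-k-2))e_1,\ s\big),\qquad s\in[0,k+3].
\]
The functions
\[
\mu_i=y_i\quad(1\le i\le k),\qquad \mu_{k+1}=y_1-(s-k-1),\qquad \mu_{k+2}=\mu_{k+1}-(s-k-2)
\]
form a basis of $\Aff(\R^{k+1})$, and $\mu_i$ vanishes on $\Gamma([i,i+1])$.
The vector $o=(\one,0)$ satisfies $d\mu_i(o)=1$ for all $i$.
Let $V_i$ be the closed cube of side length $\frac12$ centered at $z_i=\Gamma(i+\frac12)$, and let
\[
\mathcal N=\Gamma([0,k+3])\cup\textstyle\bigcup_{i=1}^{k+2}\big(V_i\cap\{\mu_i=0\}\big).
\]
Any two points of $\mathcal N$ can be joined by a polygonal path in $\mathcal N$.

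Choose rationals $t_1,t_2$ with $t(p_0/2)<t_1<t_2<t(p_0)$.
Consider the curve that equals $\Gamma(k+3)$ for $u\le t_1$, equals $\Gamma((k+3)\frac{t_2-u}{t_2-t_1})$ for $u\in[t_1,t_2]$, and equals $(\Phi(u),0)$ for $u\ge t_2$.
Add to it $\sum_{\kappa=1}^3o\,\sigma(u-q_\kappa)$, where $q_1<q_2<q_3$ are equally spaced rationals that exceed $t(1)$ and all breakpoints of $\Phi$.
The resulting curve $Y$ can be written as
\begin{equation}
\label{eq_Y}
Y(u)=Y(t_1)+\textstyle\sum_{\kappa=1}^K o_\kappa\,\sigma(u-q_\kappa)
\end{equation}
with distinct rationals $q_\kappa$, rational vectors $o_\kappa$, and $o_1=o_2=o_3=o$.

\paragraph{The block $B$.}
Put $l_\kappa=u-q_\kappa$, $c_{i\kappa}=d\mu_i(o_\kappa)$, and $L_{i\kappa}=c_{i\kappa}l_\kappa$.
There are rationals $a_\kappa,b_\kappa$ with $l_\kappa=a_\kappa l_1+b_\kappa l_3$. So, for all $i$ and all $\kappa\notin\{1,3\}$,
\begin{equation}
\label{eq_relation}
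L_{i\kappa}-c_{i\kappa}a_\kappa L_{i1}-c_{i\kappa}b_\kappa L_{i3}=0 .
\end{equation}
Multiply \eqref{eq_relation} by four times a common denominator of its coefficients and write integer multiples as repeated summands.
It then reads $\sum_{j=1}^n\eps_jL_{i\kappa_j}=0$ with $\eps_j\in\{-1,1\}$ and an even $n\ge4$.
For each of these relations separately, introduce new coordinates $X_j$, $j\in\mathbb Z/n\mathbb Z$, and define
\[
Z_j=X_j-X_{j-1}+\eps_jL_{i\kappa_j}.
\]
Let $v$ be the vector consisting of $u$, one further coordinate $w$, and the coordinates $X_j$ of all relations.
Let $\R^m$ be the space of pairs $(v,z)$ with $z\in\R^{k+1}$.
We set $B(v,z)=z+B_0(v)$, where $B_0$ has no affine part and has the units
\[
(o_\kappa,l_\kappa),\qquad (o,w),\qquad \big((-1)^jo,(-1)^jX_j\big),\qquad \big((-1)^jo,(-1)^jZ_j\big).
\]
The \emph{$i$-weight} of a unit $(o_*,l_*)$ is the affine function $d\mu_i(o_*)\,l_*$.
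For the units above, the $i$-weights are $L_{i\kappa}$, $w$, $X_j$, and $Z_j$.
Each relation with index $i$ gives $n+1$ identities among $i$-weights, which we call \emph{tests of index $i$}:
\begin{equation}
\label{eq_tests}
\text{(a)}\quad X_j-X_{j-1}-Z_j+\eps_jL_{i\kappa_j}=0\quad(j\in\mathbb Z/n\mathbb Z),
\qquad\qquad
\text{(b)}\quad \textstyle\sum_j Z_j=0 .
\end{equation}
Every unit taking part in a test appears in it with a sign $e_*\in\{-1,1\}$. This includes the unit $(o_{\kappa_j},l_{\kappa_j})$ in (a) even if its $i$-weight is zero.
The sum of the $n+1$ tests is the original relation.
The reason for splitting a relation in this way is that the units of one test can be switched simultaneously without switching any other unit.

\begin{lemma}
\label{segments}
For every test of index $i$, there are finitely many oriented line segments whose union affinely spans $\R^m$ and each of which has the following properties:
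\begin{enumerate}[\rm (i)]
\item For every unit of the test, $e_*l_*$ changes from negative to positive at the midpoint. For every other unit of $B$, the function $l_*$ has no zero on the segment.
\item $B$ maps the segment into the intersection of $\{\mu_i=0\}$ with the interior of $V_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the set of $v$ at which the functions $l_*$ of all units of the test vanish.
For (a), it is given by $u=q_{\kappa_j}$ and $X_j=X_{j-1}=0$, and all other coordinates are free.
For (b), the coordinates $u$, $w$, $X_0$, and those of the other relations are free, and each $X_j-X_0$ is a function of $u$.
Since the $q_\kappa$ are distinct and $n\ge4$, no other $l_*$ vanishes identically on this set.
So, it contains two points $v_+,v_-$ that differ only in $w=\pm1$ and at which no other $l_*$ vanishes.

The directions $\dot v$ along which all $e_*l_*$ of the test strictly increase form an open cone.
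This cone is not empty.
For (a), take $\dot X_j=(-1)^j$, $\dot X_{j-1}=2(-1)^j$, and a small $\dot u$ of sign $\eps_j$.
For (b), take $\dot X_j=(-1)^j$ for all $j$ and $\dot u=0$.

On a line through $v_\pm$ with such a direction, $B$ agrees just before $v_\pm$ with an affine map $B_\pm$ that does not depend on the direction.
Just after $v_\pm$, it agrees with $B_\pm+\sum e_*o_*l_*$, where the sum is over the units of the test.
By \eqref{eq_tests}, both maps have the same composition with $\mu_i$.
The hyperplane $H_\pm=\{\mu_i\circ B_\pm=0\}$ contains the point $(v_\pm,z_i-B_0(v_\pm))$, which $B$ maps to $z_i$.
Hence, (i) and (ii) hold for every sufficiently short segment in $H_\pm$ that is centered at this point and whose $v$-direction lies in the cone.

As $H_\pm$ projects onto the $v$-space, the directions of these segments form a non-empty open set of directions in $H_\pm$. So, finitely many of them span $H_\pm$.
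The functions $\mu_i\circ B_+$ and $\mu_i\circ B_-$ have the same non-zero $z$-part and differ by $w$.
Thus, $H_+\ne H_-$, and their union spans $\R^m$.
\end{proof}

\paragraph{The block $\pi$.}
For $x\in[p_0/4,1]$, let $v(x)$ have the coordinates $u=t(x)$, $w=1$, and constants $X_j$ that are so large and so far apart that no $X_j$ or $Z_j$ vanishes.
Set
\[
\pi(x)=\big(v(x),\,Y(t(x))-B_0(v(x))\big).
\]
By \eqref{eq_Y}, this is affine in $x$, and $B\circ\pi=Y\circ t$ on $[p_0/4,1]$.
On $[0,p_0/4]$, let $\pi$ traverse all segments of all tests, each at constant speed, and then arrive at $\pi(p_0/4)$.
In between, use paths of the form $(v(x),\zeta(x)-B_0(v(x)))$, where $v$ and $\zeta$ are piecewise affine and $\zeta$ takes values in $\mathcal N$.
Then $\pi$ is continuous and piecewise affine, and $B(\pi([0,p_0]))\subseteq\mathcal N$.
We write $\pi$ as a block with one unit $\sigma(x-x_j)$ for each breakpoint $x_j\in(0,1)$.
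Its image spans $\R^m$, so it has at least $m-1\ge k$ units.

\paragraph{The block $G$.}
Given $M>0$, let $G_0(y,s)=y$ and $G_i=M\mu_i\,e_1$ for $1\le i\le k+2$. Set
\[
G(z)=G_0(z)+\sum_{i=1}^{k+2}\Big[\sigma\big(\Theta(s-i)\one+G_i(z)-G_{i-1}(z)\big)-\sigma\big(\Theta(s-i)\one\big)\Big].
\]
Wherever $|G_i-G_{i-1}|\le\Theta|s-i|$, the $i^{th}$ bracket equals $G_i-G_{i-1}$ for $s>i$ and $0$ for $s\le i$.
Let $V_0\subseteq\{|s|\le\frac12\}$ be a compact box whose interior contains $Y(t([p_0,1]))$.
Since $G_i-G_{i-1}$ vanishes at $\Gamma(i)$, we can take $\Theta$ so large that these inequalities hold on $\Gamma([0,k+3])\cup V_0\cup\dots\cup V_{k+2}$, strictly whenever $s\ne i$.
Then $G=0$ on $\mathcal N$ and $G=G_i$ on $V_i$. Moreover, small perturbations of $G$ are affine on each $V_i$.

\begin{proof}[Proof of Proposition~\ref{rigid}]
Item (i) holds by construction for every $M$. Indeed, each unit of $B$ is alive on some segment, and the units of $G$ are alive at $\Gamma(k+3)$.
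For (ii), put
\[
\Delta=\frac1M\int_0^{p_0}|\tilde F(x)-\tau|\,dx .
\]
Below, the constants in $O(\Delta)$ do not depend on $M$, whereas the permitted size of the perturbation and of $\tau$ may.
It suffices to bound the left-hand side of \eqref{eq_rigid} by $O(\Delta)$ and then to take $M$ large.

Write $\tilde z=\tilde B\circ\tilde\pi$.
Define $\tilde\mu_i\in\Aff(\R^{k+1})$ by requiring that the first component of $\tilde G-\tau$ equals $M\tilde\mu_i$ on $V_i$.
Then $\tilde\mu_i$ is close to $\mu_i$. If $J\subseteq[0,p_0]$ is a fixed compact interval that $B\circ\pi$ maps into the interior of $V_i$, then
\begin{equation}
\label{eq_small}
\int_J|\tilde\mu_i(\tilde z(x))|\,dx\le\Delta .
\end{equation}
The perturbed $i$-weight of a unit is $d\tilde\mu_i(\tilde o_*)\,\tilde l_*$. In particular, we write $\tilde c_{i\kappa}=d\tilde\mu_i(\tilde o_\kappa)$ and $\tilde L_{i\kappa}=\tilde c_{i\kappa}\tilde l_\kappa$.

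\emph{Step 1: The relations persist.}
Fix a test of index $i$ and one of its segments.
In the interior of the interval on which $\pi$ traverses the segment, choose a compact interval $J_-$ before the midpoint and a compact interval $J_+$ after it.
Then $\tilde\pi$ is affine on the convex hull of $J_-\cup J_+$, and $\tilde\mu_i\circ\tilde z$ is affine on $J_-$ and on $J_+$.
By \eqref{eq_small}, these two affine functions have coefficients $O(\Delta)$.
By Lemma~\ref{segments}.(i), their difference is $\tilde R\circ\tilde\pi$, where $\tilde R$ is the left-hand side of the test with perturbed $i$-weights.
Thus, $\tilde R=O(\Delta)$ on $\tilde\pi(J_-)$.

As the segment varies, the sets $\pi(J_-)$ together contain an affine basis of $\R^m$, and $\tilde\pi$ is close to $\pi$.
Hence, $\tilde R=O(\Delta)$ in $\Aff(\R^m)$.
When we add the tests belonging to one relation, the perturbed weights of the auxiliary units cancel. We obtain, for all $i$ and $\kappa$,
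\begin{equation}
\label{eq_persist}
\tilde L_{i\kappa}=c_{i\kappa}\big(a_\kappa\tilde L_{i1}+b_\kappa\tilde L_{i3}\big)+O(\Delta).
\end{equation}

\emph{Step 2: Solving the relations.}
For $\kappa=2$, equation \eqref{eq_persist} reads
\[
2\tilde l_2=\frac{\tilde c_{i1}}{\tilde c_{i2}}\,\tilde l_1+\frac{\tilde c_{i3}}{\tilde c_{i2}}\,\tilde l_3+O(\Delta).
\]
Since $l_1$ and $l_3$ are linearly independent, the two quotients are independent of $i$ up to $O(\Delta)$.
With $\nu_i=\tilde c_{i2}/\tilde c_{12}$, which is close to $1$, this means $\tilde L_{i\kappa}=\nu_i\tilde L_{1\kappa}+O(\Delta)$ for $\kappa\in\{1,3\}$.

On $Q=[p_0/2,1]$, the map $\tilde\pi$ is affine.
Define affine functions $U,W$ on $Q$ by $U-q_\kappa W=\tilde L_{1\kappa}\circ\tilde\pi$ for $\kappa\in\{1,3\}$.
Then $(U,W)$ is close to $(t,1)$, and \eqref{eq_persist} becomes
$\tilde L_{i\kappa}\circ\tilde\pi=\nu_ic_{i\kappa}(U-q_\kappa W)+O(\Delta)$.
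It follows that, on $Q$,
\[
\tilde c_{i\kappa}\,\sigma(\tilde l_\kappa\circ\tilde\pi)=\nu_ic_{i\kappa}\,\sigma(U-q_\kappa W)+O(\Delta).
\]
If $c_{i\kappa}\ne0$, this holds because $\tilde c_{i\kappa}$ has the sign of $c_{i\kappa}$ and $\sigma$ is positively homogeneous and Lipschitz.
If $c_{i\kappa}=0$, the left-hand side is bounded in absolute value by $|\tilde L_{i\kappa}\circ\tilde\pi|=O(\Delta)$.

The remaining units of $\tilde B$ do not switch on $Q$. Therefore, by \eqref{eq_Y},
\begin{equation}
\label{eq_proj}
\tilde\mu_i(\tilde z)=\nu_i\,W\mu_i\big(Y(U/W)\big)+\ell_i+O(\Delta)\quad\text{on }Q
\end{equation}
for some affine function $\ell_i$.
Choose a compact interval $J\subseteq(p_0/2,p_0)$ that $Y\circ t$ maps into the interior of $V_i$.
On $J$, we have $\mu_i(Y(U/W))=0$. So, \eqref{eq_small} shows $\ell_i=O(\Delta)$.

\emph{Step 3: The function $W$ is almost constant.}
Let $\Xi$ be the linear map on $\Aff(\R^{k+1})$ with $\Xi\tilde\mu_i=\nu_i\mu_i$ for all $i$. It is close to the identity.
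By \eqref{eq_proj},
\[
\mu(\tilde z)=W\cdot(\Xi\mu)\big(Y(U/W)\big)+O(\Delta)\quad\text{on }Q,
\]
uniformly for $\mu$ in a bounded subset of $\Aff(\R^{k+1})$.
First, take $\mu=1$ and a compact subinterval of $Q$ on which $t<t_1$. There, $Y(U/W)=Y(t_1)$.
Since $W$ is affine, we find $W=W_0+O(\Delta)$ on $Q$ with the constant $W_0=1/(\Xi1)(Y(t_1))$.
Set $\tilde t=U/W_0$.

Second, let $\mu$ run through the components of the affine map $\tilde G|_{V_0}$, and let the components of $\Omega$ be $y\mapsto W_0\cdot(\Xi\mu)(y,0)$.
On $[p_0,1]$, we have $\tilde z\in V_0$, and both $U/W$ and $\tilde t$ take values in $[t_2,q_1]$, where $Y=(\Phi,0)$.
Hence, $\tilde F=\Omega\circ\Phi\circ\tilde t+O(\Delta)$ on $[p_0,1]$.
The convergence of $(\Omega,\tilde t)$ is clear from their definitions.
\end{proof}

\subsection{Local minima near admissible profiles}
\label{sec_head}

In this section, $g\in C([0,1])$ is arbitrary.
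We show that a function is close to a trap if it has suitable plateaus and cannot be improved by small affine changes of its argument and value.

\begin{definition}
\label{admissible}
A bounded measurable $h\colon\R\to\R$ is an admissible profile for $g$ if there exist $\rho\in\R$, $p\in(0,1)$, and a compact interval $I\subseteq(p,1)$ such that, with $P=[0,p]$,
\begin{enumerate}[\rm (i)]
\item $h=\rho$ on $(-\infty,p]\cup I$, $g<\rho$ on $P$, $g>\rho$ on $I$, and $\int_{P\cup I}(\rho-g)\,dx<0$,
\item the function $\Lambda(t,c,v)=\|c+v(h\circ t-\rho)-g\|^2$ on $\Aff(\R)\times\R^2$ has a strict local minimum at $(\id,\rho,1)$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{trap}
If $h$ is an admissible profile for $g$ and $\eps>0$, then every $g_1\in C([0,1])$ that is sufficiently close to $g$ in the supremum norm has a $k$-trap $f_*$ with $\|f_*-h\|<\eps$.
\end{proposition}

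For the rest of this section, fix $h$ and write $r=h-g$.
The last block of the chain will be
\begin{equation}
\label{eq_head}
\psi_{c,\omega,\beta}(y)=c+\lambda\cdot y+\sum_{j=1}^k|w_j\cdot y+\beta_j|-\sigma\big(w_0\cdot(y-\delta\one)+\beta_0\big),
\end{equation}
where $\omega=(\lambda,w_0,\dots,w_k)\in(\R^k)^{k+2}$, $\beta=(\beta_0,\dots,\beta_k)\in\R^{k+1}$, and $\delta>0$ is a constant chosen below.
Since $|z|=2\sigma(z)-z$, this is a block with $k+1$ units. Each of its small perturbations is again of the form \eqref{eq_head} with nearby $(c,\omega,\beta)$.
We take $\omega$ near the point $\omega^0$ given by
\[
\lambda=0,\qquad w_0=(2,\tfrac12,\dots,\tfrac12),\qquad w_j=e_j\quad(1\le j\le k).
\]
The absolute values form the cone, and the last unit allows $\psi$ to take values below the tip of the cone.

Condition (i) of Definition~\ref{admissible} is what will hold $\beta$ at zero.
Split $I$ into two intervals $I_-,I_+$ of positive length with $I_-$ so short that $\int_{P\cup I_-}r>0$, and let $R=[0,1]\setminus(P\cup I)$.
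Define the step function
\[
D_\beta=
\begin{cases}
\sum_{j=1}^k|\beta_j| &\text{on }P,\\
-\sum_{j=1}^k\beta_j &\text{on }I_-,\\
\sum_{j=1}^k\beta_j-\sigma(\beta_0) &\text{on }I_+,\\
\sum_{j=1}^k\beta_j-\beta_0 &\text{on }R.
\end{cases}
\]
Condition (ii) gives $\int_0^1r=0$.
Using this, we find that a coordinate $\beta_j$ with $j\ge1$ contributes $-2|\beta_j|\int_{I_-}r$ to $\langle r,D_\beta\rangle$ if it is positive and $2|\beta_j|\int_{P\cup I_-}r$ if it is negative.
The coordinate $\beta_0$ contributes $|\beta_0|\int_{P\cup I_-}r$ if it is positive and $-|\beta_0|\int_{P\cup I}r$ if it is negative.
Hence, there is $\theta>0$ with
\begin{equation}
\label{eq_pin}
\langle r,D_\beta\rangle\ge\theta|\beta|\qquad\text{for all }\beta\in\R^{k+1}.
\end{equation}

The next lemma designs the curve $\Phi$ so that the parameters other than $\beta$ are at a local minimum.

\begin{lemma}
\label{reduced}
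For every $\eps>0$, there exist $\delta>0$ and a rational $\Phi\colon\R\to\R^k$ with $\Phi=0$ on $(-\infty,p/2]$ such that the following holds for all $g_1$ sufficiently close to $g$.
Writing $f_\beta=\psi_{c,\omega,\beta}\circ\Phi\circ t$, the function $(t,c,\omega)\mapsto\|f_0-g_1\|^2$ has a local minimum $(t_*,c_*,\omega_*)$, and for all $(t,c,\omega,\beta)$ near $(t_*,c_*,\omega_*,0)$,
\begin{enumerate}[\rm (i)]
\item $(t,c,\omega)$ is within distance $\eps$ of $(\id,\rho,\omega^0)$, and $\|f_0-h\|<\eps$,
\item $f_\beta-f_0=D_\beta$ outside a subset of $[0,1]$ of measure less than $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Coordinates for $\omega$.}
Let $H_\omega(y)=\lambda\cdot y+\sum_{j=1}^k|w_j\cdot y|-\sigma(w_0\cdot y)$. Then $\psi_{c,\omega,0}=c+H_\omega+O(\delta)$, uniformly in $y$.
Call $y$ regular if it lies on none of the $k+1$ hyperplanes $w_j\cdot y=0$ belonging to $\omega^0$.
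For regular $y$, the map $\omega\mapsto H_\omega(y)$ agrees near $\omega^0$ with a linear functional $\chi_y$.

These functionals span the dual space.
Indeed, if they all annihilate $(\dot\lambda,\dot w_0,\dots,\dot w_k)$, then
\[
\dot\lambda\cdot y+\textstyle\sum_{j=1}^k\mathrm{sign}(y_j)\,\dot w_j\cdot y-1_{\{w_0\cdot y>0\}}\,\dot w_0\cdot y=0
\]
for all regular $y$.
Comparing the linear pieces on the two sides of each of the $k+1$ distinct hyperplanes gives $\dot w_j=0$ for all $j$, and then $\dot\lambda=0$.

On the open positive orthant, $\chi_y$ is linear in $y$, and $H_{\omega^0}(y)=-y_1+\frac12(y_2+\dots+y_k)$.
Let $a_2$ be a multiple of $(k-1,2,\dots,2)$ that is so large that the segment
\[
\mathcal C=\{a_2-ue_1\colon|u|\le1+\sup|h-\rho|\}
\]
lies in this orthant.
The functionals $\xi_1=\chi_{a_2-e_1}-\chi_{a_2}$ and $\xi_2=\chi_{a_2}$ are linearly independent, and
$H_\omega(a_2-ue_1)=u\,\xi_1(\omega)+\xi_2(\omega)$ on $\mathcal C$.
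Complete them to a basis by $\xi_j=\chi_{a_j}$, $3\le j\le n=k(k+2)$.
The numbers $\xi_j^0=\xi_j(\omega^0)$ satisfy $\xi^0_1=1$ and $\xi_2^0=0$.

No linear piece of $H_{\omega^0}$ vanishes identically.
So, after moving $a_3,\dots,a_n$ slightly and rescaling them, we may assume that $\xi_2^0,\dots,\xi_n^0$ are distinct and as small as we wish.
Since $g(p)<\rho<g(\min I)$, there are then distinct points $x_2,\dots,x_n\in(p,\min I)$ with $g(x_j)=\rho+\xi_j^0$.

\emph{Step 2: A limiting problem.}
Let $K$ be the compact set of all $(t,c,v,\zeta_2,\dots,\zeta_n)$ such that $(t,c,v)$ lies in the closed ball of radius $\eps_1$ around $(\id,\rho,1)$ and $|\zeta_j-\xi_j^0|\le\eps_2$ for all $j$.
Let $E_j$ be the interval of length $\eps_3$ centered at $x_j$.
We choose $\eps_2$, $\eps_1$, $\eps_3$ sufficiently small in this order.
For a point of $K$, define
\[
\hat f=c+\zeta_j\ \text{ on }t^{-1}(E_j),\ 2\le j\le n,\qquad \hat f=c+v(h\circ t-\rho)\ \text{ elsewhere}.
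\]
We claim that the continuous function $\hat\Lambda=\|\hat f-g\|^2$ satisfies
\begin{equation}
\label{eq_gap}
\min_{\partial K}\hat\Lambda>\min_K\hat\Lambda .
\end{equation}
For fixed $(t,c,v)$, the unique optimal $\zeta_j$ is the mean of $g-c$ over $t^{-1}(E_j)$.
This is within $\eps_2/2$ of $\xi_j^0$ if $\eps_1$ and $\eps_3$ are small.
Furthermore, $\hat\Lambda\to\Lambda$ uniformly on $K$ as $\eps_3\to0$.
By Definition~\ref{admissible}.(ii), no minimizer has $(t,c,v)$ on the boundary of the ball if $\eps_3$ is small. This proves \eqref{eq_gap}.

\emph{Step 3: The curve.}
For $T\ge1$, we identify points of $K$ with triples $(t,c,\omega)$ through
\[
(\xi_1(\omega),\dots,\xi_n(\omega))=(v,\zeta_2/T,\zeta_3,\dots,\zeta_n).
\]
Then $\omega$ is as close to $\omega^0$ as we wish, uniformly in $T$.
For rational $\delta>0$, let $\hat\Phi$ be equal to $0$ on $(-\infty,p]$, to $\pm\delta\one$ on $I_\pm$, to $Ta_2$ on $E_2$, to $a_j$ on $E_j$ for $j\ge3$, and to $a_2-(h-\rho)e_1$ elsewhere.
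By Step 1 and the positive homogeneity of $H_\omega$,
\[
\psi_{c,\omega,0}\circ\hat\Phi\circ t=\hat f+O(\delta+1/T),
\]
uniformly on $[0,1]$ and on $K$.
Fix a large $T$ and a small $\delta$.
Then choose a rational $\Phi$ that is close to $\hat\Phi$ in $L^2([-1,2])$, vanishes on $(-\infty,p/2]$, and equals $\hat\Phi$ on $(-\infty,p]\cup I$ outside a set of small measure.

In this way, $\|f_0-\hat f\|$ can be made uniformly small on $K$.
So, \eqref{eq_gap} remains true for $\|f_0-g_1\|^2$ in place of $\hat\Lambda$ if $g_1$ is close to $g$.
This function therefore has a local minimum in the interior of $K$, and (i) holds on $K$.

Finally, outside a set of small measure, $\Phi(t(x))$ equals $0$ for $x\in P$, equals $\pm\delta\one$ for $x\in I_\pm$, and is close to $\mathcal C$ for $x\in R$.
At these points, the arguments of the absolute values in \eqref{eq_head} are equal to $\beta_j$ on $P$, negative on $I_-$, and positive on $I_+\cup R$, provided $\beta$ is small.
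The argument of $\sigma$ is negative on $P\cup I_-$, equal to $\beta_0$ on $I_+$, and positive on $R$.
This gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{trap}]
We may assume that $\eps$ is small in terms of $g$, $h$, and $k$, and that $\sup|g_1-g|\le\eps$.
Take $\delta$, $\Phi$, and $(t_*,c_*,\omega_*)$ from Lemma~\ref{reduced}.
Put $p_0=\eps$, so that $t_*(p_0)<p/2$, and set
\[
d=\tfrac12\min_P(\rho-g)>0,\qquad \eta=\frac{d}{8(\|r\|+1)}.
\]
Apply Proposition~\ref{rigid} to $t_*$, $p_0$, $\eta$, $\Phi$, and append the block $\psi_{c_*,\omega_*,0}$.
All units of the resulting chain are alive, and its realization $f_*$ satisfies $\|f_*-h\|<\eps$.

Let $\tilde f=\tilde\psi\circ\tilde F$ be the realization of a small perturbation of the chain.
Let $\tau$ be the point at which all $k$ absolute values in $\tilde\psi$ vanish. It is close to $0$.
Take $\Omega$ and $\tilde t$ from Proposition~\ref{rigid}.
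Then $\tilde\psi\circ\Omega=\psi_{c,\omega,\beta}$ with $(c,\omega,\beta)$ close to $(c_*,\omega_*,0)$.
Define $f_\beta$ and $f_0$ as in Lemma~\ref{reduced} with $t=\tilde t$, and put
\[
r_0=f_0-g_1,\qquad \mathcal E=\int_0^{p_0}|\tilde F-\tau|\,dx .
\]
We have $\|r_0-r\|\le2\eps$. By the local minimality in Lemma~\ref{reduced}, also $\|r_0\|\ge\|f_*-g_1\|$.
Since $\|\tilde f-g_1\|^2\ge\|r_0\|^2+2\langle r_0,\tilde f-f_0\rangle$, it remains to show that the last inner product is non-negative.

The parameters of $\tilde\psi$ are close to $\omega^0$, so $\tilde\psi$ is $4$-Lipschitz. Thus, by \eqref{eq_rigid},
\[
|\tilde f-f_\beta|\le4\eta\,\mathcal E\quad\text{on }[p_0,1].
\]
Near the origin, the last unit of $\tilde\psi$ vanishes, and so $\tilde\psi(y)\ge\tilde\psi(\tau)+\frac12|y-\tau|$ there.
The point $\hat\tau=\Omega^{-1}(\tau)$ solves $w_j\cdot\hat\tau=-\beta_j$ for $1\le j\le k$. Therefore, $\tilde\psi(\tau)=c+\lambda\cdot\hat\tau\ge c-|\beta|$.
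On $[0,p_0]$, the curve $\tilde F$ is close to $0$, and we have $f_0=c$ and $r_0\ge d$. Hence,
\[
\tilde f-f_0\ge\tfrac12|\tilde F-\tau|-|\beta|\quad\text{on }[0,p_0].
\]
Together, these estimates give
\[
\langle r_0,\tilde f-f_0\rangle\ge\Big(\frac d2-4\eta\|r_0\|\Big)\mathcal E+\int_{p_0}^1r_0\,(f_\beta-f_0)\,dx-|\beta|\int_0^{p_0}r_0\,dx .
\]
The first term is non-negative by the choice of $\eta$.
Both $|f_\beta-f_0|$ and $|D_\beta|$ are bounded by $|\beta|$, and $r$ is bounded.
So, by Lemma~\ref{reduced}.(ii), the other two terms together differ from $\langle r,D_\beta\rangle$ by at most $C\eps|\beta|$, where $C$ depends only on $\sup|r|$.
By \eqref{eq_pin}, their sum is at least $(\theta-C\eps)|\beta|\ge0$.
\end{proof}

\subsection{Admissible profiles if the target function is the identity}
\label{sec_id}

For the identity, condition (ii) of Definition~\ref{admissible} can be arranged by modifying a function in $S_g$ near the two endpoints.

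\begin{lemma}
\label{dense}
If $g(x)=x$, then every $f\in S_g$ is an $L^2([0,1])$-limit of admissible profiles.
\end{lemma}

\begin{proof}
Let $L=\|f-g\|^2$. We may assume $f\notin\{g,\frac12\}$, so that $0<L<\frac1{12}$. Set $\rho=\sqrt{3L}\in(0,\frac12)$.
A function $g+r$ lies in $S_g$ and has loss $L$ if and only if
\begin{equation}
\label{eq_moments}
\int_0^1r\,dx=0,\qquad\int_0^1xr\,dx=-L,\qquad\int_0^1r^2\,dx=L .
\end{equation}
The affine function satisfying the first two equations is $\ell=-12L(x-\frac12)$. Since $\|\ell\|^2=12L^2<L$, we have $f-g-\ell\ne0$.

Let $M$ be a constant, to be chosen in terms of $\rho$ only.
For small $p$, let $I=[\frac34,\frac34+3p]$. Set $h=\rho$ on $(-\infty,p]\cup I$, set $h(x)=x+\rho+M(x-1)$ on $[1-p,2]$, and set $h=0$ on $(2,\infty)$.
Then Definition~\ref{admissible}.(i) holds.

On the remaining set $R_p\subseteq[0,1]$, we put $h=g+\ell_p+\vartheta_ps_p$, with the following choices.
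The function $s_p$ is obtained by truncating $f-g$ at $\pm1/p$ and subtracting the best affine approximation in $L^2(R_p)$.
The affine function $\ell_p$ is determined by the first two equations in \eqref{eq_moments} for $r=h-g$.
As $p\to0$, we have $\ell_p\to\ell$ and $s_p1_{R_p}\to f-g-\ell$ in $L^2$.
So, for small $p$, the third equation has a solution $\vartheta_p$ with $\vartheta_p\to1$.
Thus, $h$ is bounded, $r=h-g$ satisfies \eqref{eq_moments}, and $h\to f$.

It remains to verify Definition~\ref{admissible}.(ii).
For $t=\id$, the unique minimizer of $\Lambda$ is $(c,v)=(\rho,1)$ because $h\in S_g$ is not constant.
For $t(x)=a+(b-a)x$, a change of variables gives
\[
J(a,b):=\min_{c,v}\Lambda(t,c,v)=(b-a)^{-3}E(a,b),
\]
where $E(a,b)$ is the squared distance in $L^2([a,b])$ from the identity to $\mathrm{span}\{1,h\}$.
It suffices to show that $J$ has a non-degenerate local minimum at $(0,1)$.

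The function $E$ is smooth near $(0,1)$ because $h$ is affine near $0$ and near $1$.
If $r_{a,b}$ denotes the best approximation minus the identity, then $\partial_aE=-r_{a,b}(a)^2$ and $\partial_bE=r_{a,b}(b)^2$.
Differentiating the normal equations at $(a,b)=(0,1)$ gives $\partial_ar_{a,b}=r(0)\mathcal K(0,\cdot)$ and $\partial_br_{a,b}=-r(1)\mathcal K(1,\cdot)$, where
\[
\mathcal K(x,y)=1+\frac{(h(x)-\frac12)(h(y)-\frac12)}{\frac1{12}-L}
\]
is the kernel of the orthogonal projection onto $\mathrm{span}\{1,h\}$.
We have $r(0)=r(1)=\rho$, $r'(0)=-1$, and $r'(1)=M$. Hence, at $(0,1)$,
\begin{gather*}
E=\tfrac13\rho^2,\qquad-\partial_aE=\partial_bE=\rho^2,\qquad\partial_a\partial_bE=2\rho^2\mathcal K(0,1),\\
\partial_a^2E=2\rho-2\rho^2\mathcal K(0,0),\qquad\partial_b^2E=2\rho M-2\rho^2\mathcal K(1,1).
\end{gather*}
It follows that $\partial_aJ=\partial_aE+3E=0$ and $\partial_bJ=\partial_bE-3E=0$.
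With $\mathcal K(0,0)=\frac{4(1-\rho)}{1+2\rho}$, we obtain
\[
\partial_a^2J=\partial_a^2E+6\,\partial_aE+12E=\frac{2\rho(1-\rho)(1-2\rho)}{1+2\rho}>0 .
\]
The numbers $\partial_a\partial_bJ$ and $\partial_b^2J-2\rho M$ depend only on $\rho$.
So, the Hessian of $J$ is positive definite if $M$ is large in terms of $\rho$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{main}}
\label{sec_completion}

\begin{proof}[Proof of Theorem~\ref{main}]
Invertible affine changes of the input and the output can be absorbed into $A_1$ and $A_{D+1}$.
They induce a homeomorphism of the parameter space, multiply the loss by a positive constant, and map the corresponding spheres onto each other.
So, we may assume $[T_0,T_1]=[0,1]$ and $g(x)=x$.
We may also assume $k\ge2$, $f\notin\{g,\frac12\}$, and that $\eps$ is less than the distance from $f$ to these two functions.

By Lemma~\ref{dense} and Proposition~\ref{trap}, there is a $k$-trap $f_*$ with $\|f_*-f\|<\eps$, and Lemma~\ref{chain} provides the local minima.
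The only affine functions in $S_g$ are $g$ and $\frac12$, so $f_*$ is not affine.
The local minima are not global because every architecture can realize $g$ on $[0,1]$.
The last assertion follows because $S_g$ is closed and contains the realizations of all local minima.
\end{proof}

\section{From affine to general target functions}
\label{sec_general}

Proposition~\ref{trap} applies to any continuous target, which lets us extend the classification.
We work on $[0,1]$.

\begin{theorem}
\label{general}
The following hold:
\begin{enumerate}[\rm (I)]
\item There is a dense $G_\delta$-subset of $C([0,1])$ such that, for every $g$ in it and every $k\ge2$, the $k$-traps for $g$ are dense in $S_g$.
In particular, for such $g$ and all $\gamma\in[0,1)$, $D\ge7$, the realizations of local minima with $D$ hidden layers and without dead neurons are dense in $S_g$.
\item For non-constant $g\in C^1([0,1])$, the realizations of local minima of all architectures are dense in $S_g$ if and only if $g$ is affine.
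\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (I).
For non-constant $u\in L^2$, let $\Pi_ug$ be the orthogonal projection of $g$ onto $\mathrm{span}\{1,u\}$.
It is continuous in $(u,g)$, and $\Pi_fg=f$ for non-constant $f\in S_g$.
So, if $u$ ranges over a countable dense set of non-constant functions, then $\Pi_ug$ ranges over a dense subset of $S_g$.
By Baire's theorem, it suffices to show, for fixed $u$, $k$, and $\eps$, that the set of $g$ having a $k$-trap at distance less than $\eps$ from $\Pi_ug$ has dense interior.

Let $g_0$ be smooth with $g_0(0)<\max g_0$ and such that $f=\Pi_ug_0$ is non-constant. Such $g_0$ are dense in $C([0,1])$.
By Proposition~\ref{trap}, we only need to find $g$ uniformly close to $g_0$ that has an admissible profile close to $f$.

Let $d=\frac14(\max g_0-g_0(0))$ and $\rho_0=g_0(0)+d$.
For small $p$, choose a compact interval $I\subseteq(p,1)$ of length $p$ on which $g_0>\rho_0+2d$.
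Then the three inequalities in Definition~\ref{admissible}.(i) hold for $g_0$ and all $\rho$ with $|\rho-\rho_0|<d/4$.
Choose a smooth bounded $h_0$ that equals $\rho_0$ on a neighborhood of $(-\infty,p]\cup I$. For small $p$, it can be taken arbitrarily close to $f$.
Let $\chi\ne0$ be smooth, uniformly small, and compactly supported in $(p,1)\setminus I$. Put
\[
g=g_0+\chi\sin(\nu x),\qquad h_\nu=h_0+\chi\sin(\nu x).
\]
For $a\in\Aff(\R)$ and $t=\id+a/\nu$, the Riemann--Lebesgue lemma gives
\[
\lim_{\nu\to\infty}\|c+v\,h_\nu\circ t-g\|^2=\|c+vh_0-g_0\|^2+\frac12\int_0^1\chi^2\,\big(v^2+1-2v\cos a(x)\big)\,dx .
\]
The derivatives of each order in $(a,c,v)$ are locally bounded uniformly in $\nu$, so the convergence holds locally in $C^2$.

The limit has a non-degenerate local minimum at a point $(0,c_0,v_0)$. Here, $(c_0,v_0)$ is close to $(0,1)$ because $h_0$ is close to $f\in S_{g_0}$.
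So, for large $\nu$, the function $\|c+v\,h_\nu\circ t-g\|^2$ has a strict local minimum $(t_\nu,c_\nu,v_\nu)$, which tends to $(\id,c_0,v_0)$.
Then $h=c_\nu+v_\nu\,h_\nu\circ t_\nu$ is close to $f$ and is an admissible profile for $g$ with $\rho=c_\nu+v_\nu\rho_0$.
Together with Lemma~\ref{chain}, this proves (I).

The `if' part of (II) is Theorem~\ref{main}.
For the converse, let $f$ be the realization of a local minimum, $r=f-g$, and $x_0\in\{0,1\}$.
For small $s$, the function $x\mapsto f(x+s(x-x_0))$ is realized by a nearby network.
Differentiating its loss at $s=0$ and integrating by parts, we find
\[
0=2\langle r,(x-x_0)f'\rangle=r(1-x_0)^2-\|r\|^2+2\langle r,(x-x_0)g'\rangle .
\]
Hence, $2\langle r,(x-x_0)g'\rangle\le\|r\|^2$.
If the realizations of local minima are dense in $S_g$, then this inequality holds on all of $S_g$.
The tangent space of $S_g$ at $g$ is $\{1,g\}^\perp$.
Letting $f\to g$ in $S_g$ from all tangent directions, we conclude that $xg'$ and $(x-1)g'$ lie in $\mathrm{span}\{1,g\}$.
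In particular, $g'=a+bg$ for some $a,b\in\R$.
If $b\ne0$, then $g'$ is a non-zero multiple of $e^{bx}$, and $xg'\notin\mathrm{span}\{1,g\}$. So, $b=0$ and $g$ is affine.
\end{proof}

\section{Consequences for gradient flow}
\label{sec_flow}

The local minima in Theorem~\ref{main} are not isolated, so one may ask whether gradient flow can leave them along flat directions.
The classical {\L}ojasiewicz argument (see \cite{AK} for the smooth case) shows that it cannot.
By a gradient flow trajectory, we mean a locally absolutely continuous curve $(\phi_s)_{s\ge0}$ with $\dot\phi_s\in-\partial\Loss(\phi_s)$ for almost all $s$, where $\partial$ is the Clarke subdifferential.

\begin{corollary}
Let $g$ be affine and let $\phi_*$ be a local minimum of $\Loss=\Loss_{N,\gamma}$.
For every neighborhood $\mathcal U$ of $\phi_*$, all gradient flow trajectories that start sufficiently close to $\phi_*$ converge to points of $\mathcal U$ with loss $\Loss(\phi_*)$.
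In particular, each of the values in Corollary~\ref{values} is the limiting loss for a non-empty open set of initializations.
\end{corollary}

\begin{proof}
The loss is locally Lipschitz.
It is also semi-algebraic, because each activation pattern occurs on an interval whose endpoints are semi-algebraic in $\phi$, and on this interval the integrand is a polynomial in $(x,\phi)$.
Let $\mathfrak m(\phi)$ be the Euclidean distance from $0$ to $\partial\Loss(\phi)$, and let $\Loss_*=\Loss(\phi_*)$.

We use two facts about locally Lipschitz semi-algebraic functions.
First, along any trajectory, the Euclidean speed is $\mathfrak m(\phi_s)$ and $\frac{d}{ds}\Loss(\phi_s)=-\mathfrak m(\phi_s)^2$ for almost all $s$; see \cite[Section~5]{DDKL}.
Second, there are $\eps>0$ and a continuous increasing function $\Psi$ on $[0,\eps)$, continuously differentiable on $(0,\eps)$ and with $\Psi(0)=0$, such that
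\[
\Psi'(\Loss(\phi)-\Loss_*)\,\mathfrak m(\phi)\ge1
\]
for all $\phi$ near $\phi_*$ with $0<\Loss(\phi)-\Loss_*<\eps$; see \cite{BDLS}.

Take a closed ball in $\mathcal U$ around $\phi_*$ on which this inequality applies and $\Loss_*\le\Loss<\Loss_*+\eps$.
A trajectory that reaches the value $\Loss_*$ in the interior of the ball stops there.
Until then, its speed in the ball is at most $-\frac{d}{ds}\Psi(\Loss(\phi_s)-\Loss_*)$.
So, its length before leaving the ball is at most $\Psi(\Loss(\phi_0)-\Loss_*)$, which tends to $0$ as $\phi_0\to\phi_*$.
Thus, for $\phi_0$ close to $\phi_*$, the trajectory stays in the ball and converges.
If its limiting loss exceeded $\Loss_*$, its speed would be bounded away from zero, contradicting its finite length.
\end{proof}

\end{document}
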